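\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fq}{\overline{\mathrm{F}}}
\newcommand{\ps}{p^{\mathrm{bi}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{An Elementary Proof of the Throughput Theorem for $d$-ary Tree
Algorithms with Successive Interference Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vogel, Deshpande, Stefanovi\'c and Kellerer found the mean time in which the
$d$-ary tree algorithm with successive interference cancellation resolves a
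collision, its asymptotics, and the splitting probabilities that minimize the
leading term. We give a short, self-contained proof of their theorem for every
$d\ge2$ and every splitting distribution not concentrated on one group, with a
misprint in the oscillating term corrected. The closed formula comes from a
counting identity, the asymptotics from the law of large numbers, and the
optimum from $\log x\le x-1$. No generating function, contour integral or
renewal theorem is needed.
\end{abstract}

\begin{IEEEkeywords}
random access, splitting algorithms, successive interference cancellation,
tries, asymptotic analysis.
\end{IEEEkeywords}

\section{Introduction}

When $n$ packets collide on a shared channel, a tree algorithm separates their
senders by repeated random splitting into $d$ groups. In the version with
successive interference cancellation (SICTA), due to Yu and Giannakis
\cite{YG}, the receiver subtracts decoded packets from stored collisions and so
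saves slots. If $L_n$ is the mean number of slots used, the throughput is
$n/L_n$. The main theorem of Vogel, Deshpande, Stefanovi\'c and Kellerer
\cite[Theorem~1]{VDSK} determines $L_n$ exactly and asymptotically. It shows
that, apart from a small oscillation, the best asymptotic throughput is $\log2$
for every $d\ge2$. This article gives a simpler proof of that theorem.

Section~\ref{sec:results} contains the model and the statement.
Section~\ref{sec:background} recalls the algorithm and credits the earlier work
on which we draw. The whole proof is in Section~\ref{sec:analysis}.

\subsection{Overview of the contributions}

The theorem has three parts, and we simplify the proof of each.

\emph{The closed formula.} For $d\ge3$, the number of groups that SICTA visits
after a collision depends on the sizes of those groups. In \cite{VDSK} this is
handled by a case analysis, which leads to a nonlinear functional equation for
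a bivariate generating function. We observe that a group which is not visited
holds at most one user, so it would have cost exactly one slot. After
subtracting $1$ from every length, we may therefore sum over all $d$ groups.
The length becomes a sum of indicators (Proposition~\ref{prop:count}), and
linearity of expectation gives its mean.

\emph{The asymptotics.} The proof in \cite{VDSK} uses Mellin inversion and
residues, and refers to \cite{MF} for the contour and the error estimates. The
established alternative for sums of this kind \cite{MR,J12} relies on the key
renewal theorem. We use neither. The law of large numbers shows that the
normalized mean is asymptotically invariant under certain shifts of $\log n$,
and an exact averaging identity then gives its value
(Proposition~\ref{prop:asymp}). The oscillating and non-oscillating cases are
treated together.

\emph{The optimum.} The numerator of the leading term is a cross-entropy and
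the denominator is an entropy. One inequality thus replaces the Lagrange
multiplier computation of \cite{VDSK}. It gives global minimality and
uniqueness, also when some splitting probabilities vanish
(Lemma~\ref{lem:min}).

\section{Results}\label{sec:results}

\subsection{A mathematical model for SICTA}

Fix $d\ge2$ and a probability vector $p\in[0,1]^d$ with $\max_jp_j<1$. A group
of $n\ge2$ users splits into subgroups of sizes
$(I_1,\dots,I_d)\sim\mathrm{Mult}(n,p)$. Subgroups with at least two users
split again in the same way, independently. With
\begin{equation}
 M=\min\{k\in\{1,\dots,d\}\colon I_1+\dots+I_k\ge n-1\},
\end{equation}
the length of the collision resolution interval is defined in \cite{VDSK} by
\begin{equation}\label{eq:rec}
 l_0=l_1=1,\qquad l_n=\one\{M<d\}+\sum_{j=1}^M l_{I_j}\quad(n\ge2).
\end{equation}
Here $l_{I_j}$ is the length computed from the $j$-th subtree. We put
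$L_n=\E[l_n]$.

\subsection{Main results}

Let $J=\{j\colon p_j>0\}$, and write
\begin{equation}
 \Fq(k)=\sum_{j=k+1}^dp_j,\qquad a_j=-\log p_j>0\quad(j\in J),\qquad
 H=\sum_{j\in J}p_ja_j .
\end{equation}
Let $G$ be the smallest closed subgroup of $\R$ containing every $a_j$. Either
$G=\R$, or $G=h\Z$ for some $h>0$. The second case occurs exactly when the
$a_j$ are integer multiples of one number, that is, when
\begin{equation}\label{eq:lattice}
 \text{there are positive integers $k_j$ such that $p_j^{1/k_j}$ is the same
 for all $j\in J$.}
\end{equation}
Set $Y=\{0\}$ if $G=\R$, and $Y=(2\pi/h)\Z$ if $G=h\Z$. Define
\begin{equation}\label{eq:g}
 c(y)=\frac{\Gamma(1-\ii y)}{1+\ii y},\qquad
 g_1(n)=\frac1H\sum_{k=0}^{d-2}\ \sum_{y\in Y\setminus\{0\}}
 c(y)\,\Fq(k)^{1+\ii y}\,n^{\ii y}.
\end{equation}
Here and below, terms with $\Fq(k)=0$ are taken to be zero. The series
converges absolutely, because the reflection formula for $\Gamma$ gives
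\begin{equation}\label{eq:modulus}
 |c(y)|^2=\frac{\pi y}{(1+y^2)\sinh(\pi y)}\qquad(y\ne0).
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{VDSK}}]\label{thm:main}
Let $d\ge2$ and let $p\in[0,1]^d$ be a probability vector with $\max_jp_j<1$.
\begin{enumerate}
\item For every $n\ge0$,
\begin{equation}\label{eq:exact}
 L_n=1+\sum_{i=2}^n\binom ni
 \frac{(-1)^i(i-1)\sum_{k=0}^{d-2}\Fq(k)^i}{1-\sum_{j=1}^dp_j^i}.
\end{equation}
\item As $n\to\infty$,
\begin{equation}\label{eq:asymp}
 \frac{L_n}{n}=\frac1H\sum_{k=0}^{d-2}\Fq(k)+g_1(n)+o(1).
\end{equation}
If \eqref{eq:lattice} fails, then $g_1=0$.
\item The first term on the right of \eqref{eq:asymp} has minimum $1/\log2$,
attained only at the vector $\ps$ with $\ps_j=2^{-\min\{j,d-1\}}$. For $p=\ps$,
the function $g_1$ does not depend on $d$, and
\begin{equation}\label{eq:amplitude}
 1.5\cdot10^{-6}<\limsup_{n\to\infty}|g_1(n)|\le\sup_{n\ge1}|g_1(n)|
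 <1.6\cdot10^{-6}.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 is Corollary~\ref{cor:exact}, part 2 is Corollary~\ref{cor:asymp}, and
part 3 consists of Lemmas~\ref{lem:min} and~\ref{lem:amplitude}.

The statement differs in three respects from the first arXiv version of
\cite{VDSK}, whose equation numbers we use.
\begin{itemize}
\item We exclude $\max_jp_j=1$, for which the algorithm never stops and the
denominators in \eqref{eq:exact} vanish. We also leave zero entries of $p$ out
of \eqref{eq:lattice}. This is necessary: for $p=(\frac12,\frac12,0)$, the
oscillation is $3/2$ times that for $p=(\frac12,\frac12)$.
\item As in \cite{VDSK}, $ng_1(n)$ is the sum of the residues of
$\sum_k(n\Fq(k))^{-s}(s+1)\Gamma(s)/(1-\sum_jp_j^{-s})$ at the non-real poles
$s=-1-\ii y$; indeed $-(s+1)\Gamma(s)=c(y)$. The evaluation printed in
\cite[Eq.~(72)]{VDSK}, where $\alpha=\Fq(k)$, has $\alpha^sn^s$ in place of
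$-\alpha^{-s}n^{-s-1}$. Formula \eqref{eq:g} corrects this misprint.
\item In \cite{VDSK}, $g_1$ is said to lie between $10^{-6}$ and $10^{-3}$ for
$\ps$. Since $g_1$ oscillates about zero, this has to refer to its amplitude,
for which \eqref{eq:amplitude} is a sharper estimate.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Tree algorithms}

In the standard tree algorithm of Capetanakis \cite{Cap}, every node of the
splitting tree takes one slot. One may let each user draw all of its group
choices in advance, as an infinite random string. A node is then a finite word,
and it holds the users whose strings begin with that word. The collisions are
the words shared by at least two strings, that is, the internal nodes of the
trie built from the strings.

\subsection{Successive interference cancellation}

A SICTA receiver stores each collision signal and subtracts packets from it as
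they are decoded. When at most one packet is left in the signal, the remaining
subgroups need no slots. This is why the sum in \eqref{eq:rec} ends at $M$. If
the $d$-th subgroup is reached, its signal is already known by subtraction. The
slot saved in this way offsets the slot of the parent, which explains the term
$\one\{M<d\}$.

\subsection{Related work}

The binary case was solved in \cite{YG}, where $L_n$ is related to the mean
length of the standard algorithm. For $d=2$, Proposition~\ref{prop:count} is
the pathwise form of that relation. Deshpande, Stefanovi\'c, G\"ursu and
Kellerer \cite{DSGK} showed that the analysis in \cite{YG} fails for $d\ge3$.
They introduced the index $M$ and proposed $\ps$ on the basis of simulations.
Theorem~\ref{thm:main} was then obtained in \cite{VDSK} by extending the method
of Mathys and Flajolet \cite{MF}. A sum equivalent to \eqref{eq:words} below
appears in \cite{VDSK} as a consequence of the closed formula. We argue in the
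opposite direction.

The closest work in method is that of Mohamed and Robert \cite{MR} and Janson
\cite{J12,J20}, who analyse splitting algorithms and tries by renewal theory.
From them we take the passage from a sum over words to a random walk. The
integral \eqref{eq:transform} and the numerical constant in
Lemma~\ref{lem:amplitude} also occur in \cite[Section~5]{J12}.
Proposition~\ref{prop:asymp} is not new as a statement: it is the asymptotic
mean size of a Poisson trie, deduced from the key renewal theorem in
\cite[Theorem~5.3]{J12} for two letters and covered by
\cite[Theorem~3.1]{J20} in general. We prove it directly.

That proof also has classical antecedents. Showing shift invariance first and
finding the constant afterwards is the plan of Feller's proof of the renewal
theorem \cite[Chapter~XI]{Feller}. Exchangeability is a known source of shift
invariance, as in the proof of the Choquet--Deny theorem from the
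Hewitt--Savage law. To the best of our recollection, the use of letter
frequencies for this purpose goes back to Neveu's proof of the Chung--Erd\H{o}s
ratio limit theorem \cite{Neveu}. Since our walk has finitely many step sizes,
all positive, no compactness argument or zero--one law is required. Finally,
\eqref{eq:lecam} is a case of Le Cam's inequality \cite{LeCam}, and
Lemma~\ref{lem:min} is a case of Gibbs' inequality. We include the short proofs
of both.

\section{Analysis}\label{sec:analysis}

\subsection{Derivation of the closed formula}

Give the $n$ users independent infinite strings of i.i.d.\ letters with law
$p$. The $m$-th letter is the subgroup that the user joins at its $m$-th split.
Sums over $w$ run over all finite words $w=w_1\cdots w_m$ with letters in $J$,
including the empty word, and $p(w)=p_{w_1}\cdots p_{w_m}$. Grouping the words
by length gives
\begin{equation}\label{eq:geometric}
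 \sum_wp(w)^i=\sum_{m\ge0}\Bigl(\sum_{j=1}^dp_j^i\Bigr)^m
 =\frac1{1-\sum_{j=1}^dp_j^i}<\infty\qquad(i\ge2).
\end{equation}

\begin{proposition}\label{prop:count}
Let $N_{w,k}$ be the number of users whose string begins with $w$ followed by a
letter greater than $k$. Almost surely,
\begin{equation}\label{eq:count}
 l_n=1+\sum_{k=0}^{d-2}\sum_w\one\{N_{w,k}\ge2\}.
\end{equation}
\end{proposition}

We first deduce part 1 of the theorem.

\begin{corollary}\label{cor:exact}
Formula \eqref{eq:exact} holds for every $n\ge0$.
\end{corollary}

\begin{proof}
By the binomial theorem,
\begin{equation}\label{eq:b}
 b_n(x):=\P(\Bin(n,x)\ge2)=1-(1-x)^n-nx(1-x)^{n-1}
 =\sum_{i=2}^n\binom ni(-1)^i(i-1)x^i .
\end{equation}
Since $N_{w,k}\sim\Bin(n,\Fq(k)p(w))$, taking expectations in \eqref{eq:count}
gives
\begin{equation}\label{eq:words}
 L_n=1+\sum_{k=0}^{d-2}\sum_wb_n\bigl(\Fq(k)p(w)\bigr).
\end{equation}
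Insert \eqref{eq:b} and sum over $w$ by \eqref{eq:geometric}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
As $\max_jp_j<1$, the strings are almost surely distinct. The splitting tree is
then finite, and we use induction on its height. For $n\le1$, both sides of
\eqref{eq:count} equal $1$.

Let $n\ge2$. For $j>M$ we have $I_j\le1$, hence $l_{I_j}-1=0$. Also
$\one\{M<d\}+M-1=\min\{M,d-1\}$. So \eqref{eq:rec} can be written as
\begin{equation}
 l_n-1=\min\{M,d-1\}+\sum_{j=1}^d(l_{I_j}-1)
 =\sum_{k=0}^{d-2}\one\{M>k\}+\sum_{j=1}^d(l_{I_j}-1).
\end{equation}
By the definition of $M$, we have $M>k$ exactly when
$I_{k+1}+\dots+I_d\ge2$. The sum over $k$ is therefore the contribution of the
empty word to \eqref{eq:count}. By induction, $l_{I_j}-1$ is the contribution
of the words that begin with $j$.
\end{proof}

\subsection{Asymptotic analysis}

The Poisson counterpart of the inner sum in \eqref{eq:words} is described by
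\begin{equation}
 f(x)=\P(\Poi(x)\ge2)=1-(1+x)\ex^{-x},\qquad
 \Phi(t)=\ex^{-t}\sum_wf\bigl(\ex^tp(w)\bigr).
\end{equation}

\begin{proposition}\label{prop:asymp}
As $t\to\infty$,
\begin{equation}\label{eq:Phi}
 H\,\Phi(t)=\sum_{y\in Y}c(y)\ex^{\ii yt}+o(1).
\end{equation}
\end{proposition}

Again we begin with the consequence, which is part 2 of the theorem.

\begin{corollary}\label{cor:asymp}
The expansion \eqref{eq:asymp} holds, and $g_1=0$ if \eqref{eq:lattice} fails.
\end{corollary}

\begin{proof}
The Bernoulli and Poisson laws of mean $x\in[0,1]$ are at total variation
distance $x(1-\ex^{-x})\le x^2$. Adding $n$ independent copies gives
$|b_n(x)-f(nx)|\le nx^2$, so
\begin{equation}\label{eq:lecam}
 \tfrac1n\,|b_n(x)-f(nx)|\le\min\{x^2,1/n\}.
\end{equation}
By \eqref{eq:geometric} and dominated convergence,
$\sum_w\min\{p(w)^2,1/n\}\to0$. Hence \eqref{eq:words} yields
\begin{equation}
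 \frac{L_n}n=\sum_{k=0}^{d-2}\Fq(k)\,\Phi\bigl(\log(n\Fq(k))\bigr)+o(1).
\end{equation}
Now apply \eqref{eq:Phi}. Since $c(0)=1$, the term $y=0$ gives the leading term
of \eqref{eq:asymp}. The other terms give $g_1(n)$, and there are none if
\eqref{eq:lattice} fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asymp}]
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ letters with law $p$. Put $S_0=0$,
$S_m=a_{\xi_1}+\dots+a_{\xi_m}$ and $\varphi(t)=\ex^{-t}f(\ex^t)$. A word $w$
of length $m$ equals $\xi_1\cdots\xi_m$ with probability $p(w)$, and in that
case $S_m=-\log p(w)$. Therefore
\begin{equation}
 \Phi(t)=\sum_wp(w)\,\varphi(t+\log p(w))=\E\sum_{m\ge0}\varphi(t-S_m).
\end{equation}
Both $f(x)$ and $xf'(x)=x^2\ex^{-x}$ lie in $[0,\min\{1,x^2\}]$, so
$0\le\varphi(t)\le\ex^{-|t|}$ and $|\varphi'(t)|\le\ex^{-|t|}$. The points
$S_m$ are at least $\delta=\min_{j\in J}a_j>0$ apart. Thus, for every $t$ and
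every outcome,
\begin{equation}\label{eq:C}
 \sum_{m\ge0}\ex^{-|t-S_m|}\le C:=\frac2{1-\ex^{-\delta}}.
\end{equation}
In particular, $\Phi$ is bounded by $C$ and is $C$-Lipschitz.

\emph{Step 1: shift invariance.} We claim that
\begin{equation}\label{eq:shift}
 \Phi(t-s)-\Phi(t)\to0\quad\text{as }t\to\infty,\qquad\text{for every }s\in G.
\end{equation}
The real numbers $s$ with this property form a group, which is closed because
$\Phi$ is Lipschitz. So it is enough to treat $s=a_j$ with $j\in J$.

Let $R_m$ be the proportion of the letters $\xi_1,\dots,\xi_m$ that equal $j$,
and let $R_0=0$. Since $S_m$ is symmetric in these letters, for $m\ge1$ we have
\[
 \E[R_m\varphi(t-S_m)]=\E[\one\{\xi_m=j\}\varphi(t-S_m)]
 =p_j\,\E[\varphi(t-a_j-S_{m-1})].
\]
Summing over $m$ and subtracting $p_j\Phi(t)$ gives
\begin{equation}
 p_j\bigl(\Phi(t-a_j)-\Phi(t)\bigr)=\E\sum_{m\ge0}(R_m-p_j)\,\varphi(t-S_m).
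\end{equation}
For fixed $K$, the terms with $m<K$ tend to $0$ as $t\to\infty$. By
\eqref{eq:C}, the other terms contribute at most
$C\,\E\sup_{m\ge K}|R_m-p_j|$ in absolute value, whatever $t$ is. This bound
tends to $0$ as $K\to\infty$, by the strong law of large numbers and bounded
convergence. This proves \eqref{eq:shift}.

\emph{Step 2: averaging.} Let $\nu$ be Lebesgue measure if $G=\R$, and $h$
times counting measure on $G$ if $G=h\Z$. In both cases $\nu$ is invariant
under shifts by elements of $G$, and $\nu([0,a_j))=a_j$. The intervals
$[S_m,S_{m+1})$ partition $[0,\infty)$ and have their endpoints in $G$. So for
every outcome,
\[
 \int_{[0,\infty)}\varphi(t-s)\,\nu(\dd s)
 =\sum_{m\ge0}\int_{[0,a_{\xi_{m+1}})}\varphi(t-s-S_m)\,\nu(\dd s).
\]
Take expectations. All terms are nonnegative and $\xi_{m+1}$ is independent of
$S_m$, so
\begin{equation}
 \int_{[0,\infty)}\varphi(t-s)\,\nu(\dd s)
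 =\sum_{j\in J}p_j\int_{[0,a_j)}\Phi(t-s)\,\nu(\dd s).
\end{equation}
By \eqref{eq:shift} and bounded convergence, the right side is
$\sum_jp_ja_j\Phi(t)+o(1)=H\Phi(t)+o(1)$. Extending the integral on the left to
$s<0$ adds only $O(\ex^{-t})$, since $\varphi(t-s)\le\ex^{s-t}$. Hence
\begin{equation}\label{eq:average}
 H\,\Phi(t)=\int_G\varphi(t-s)\,\nu(\dd s)+o(1).
\end{equation}

\emph{Step 3: the integral.} For real $y$, the substitution $x=\ex^u$ and an
integration by parts give
\begin{equation}\label{eq:transform}
 \int_\R\varphi(u)\ex^{-\ii yu}\,\dd u=\int_0^\infty f(x)x^{-2-\ii y}\,\dd x
 =\frac1{1+\ii y}\int_0^\infty x^{-\ii y}\ex^{-x}\,\dd x=c(y).
\end{equation}
If $G=\R$, the integral in \eqref{eq:average} is thus $c(0)$, as required. If
$G=h\Z$, it is the continuous $h$-periodic function
$h\sum_{m\in\Z}\varphi(t-mh)$. By \eqref{eq:transform}, its Fourier coefficient
at the frequency $y\in Y$ is $c(y)$. These coefficients are absolutely summable
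by \eqref{eq:modulus}, so the function equals $\sum_{y\in Y}c(y)\ex^{\ii yt}$.
\end{proof}

\subsection{Minimization}

It remains to prove part 3 of the theorem.

\begin{lemma}\label{lem:min}
We have $H^{-1}\sum_{k=0}^{d-2}\Fq(k)\ge1/\log2$, with equality if and only if
$p=\ps$.
\end{lemma}

\begin{proof}
The probability $p_j$ occurs $\min\{j,d-1\}=-\log_2\ps_j$ times in
$\sum_{k=0}^{d-2}\Fq(k)$. Since $\log x\le x-1$ and $\sum_{j=1}^d\ps_j=1$,
\begin{equation}
 H-(\log2)\sum_{k=0}^{d-2}\Fq(k)=\sum_{j\in J}p_j\log\frac{\ps_j}{p_j}
 \le\sum_{j\in J}(\ps_j-p_j)\le0 .
\end{equation}
The first inequality is an equality exactly when $p_j=\ps_j$ for all $j\in J$,
and the second exactly when $J=\{1,\dots,d\}$.
\end{proof}

\begin{lemma}\label{lem:amplitude}
For $p=\ps$, the function $g_1$ does not depend on $d$ and satisfies
\eqref{eq:amplitude}.
\end{lemma}

\begin{proof}
Here $h=\log2$, so $Y=\omega\Z$ with $\omega=2\pi/\log2=9.0647\ldots$. Also
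$\Fq(k)=2^{-k}$, so $\Fq(k)^{\ii y}=1$ for $y\in Y$. By the equality case of
Lemma~\ref{lem:min} and $c(-y)=\overline{c(y)}$,
\begin{equation}
 g_1(n)=\frac2{\log2}\,\mathrm{Re}\sum_{m\ge1}c(m\omega)\,n^{\ii m\omega},
\end{equation}
which does not involve $d$. From \eqref{eq:modulus} we get
$5.41\cdot10^{-7}<|c(\omega)|<5.43\cdot10^{-7}$. Since $y/(1+y^2)$ decreases
for $y\ge1$, and $\sinh(u+v)\ge\ex^v\sinh u$ for $u,v\ge0$, the same formula
gives
\[
 |c((m+1)\omega)|\le\ex^{-\pi\omega/2}|c(m\omega)|<10^{-6}|c(m\omega)|
 \qquad(m\ge1).
\]
Consequently
\begin{equation}
 \bigl|g_1(n)-A\cos(\omega\log n+\arg c(\omega))\bigr|<10^{-11},\qquad
 A=\frac{2|c(\omega)|}{\log2},
\end{equation}
where $1.56\cdot10^{-6}<A<1.57\cdot10^{-6}$. The sequence $\omega\log n$ tends
to infinity with increments tending to zero, so every point of $[-1,1]$ is a
limit point of the cosine. Both bounds in \eqref{eq:amplitude} follow.
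\end{proof}

\section{Discussion and Conclusion}

We have proved all three parts of Theorem~\ref{thm:main}. Beyond basic real
analysis, the proof uses the strong law for coin tossing, the uniqueness of
Fourier coefficients and the reflection formula for $\Gamma$. The further
results of \cite{VDSK}, on the generating function of $l_n$, on the numbers of
collisions, successes and idle slots, and on delay, are not treated here.

The proof also explains why the optimum does not depend on $d$. A user can
announce its group by answering the questions ``group 1?'', ``group 2?'', and
so on, which takes $\min\{j,d-1\}$ answers for group $j$. The leading term of
$L_n/n$ is the mean number of answers divided by the entropy $H$ of the choice.
A binary answer carries entropy at most $\log2$, and $\ps$ is the only
distribution for which every answer is a fair coin toss.

\end{document}
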